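# Sample-wise information controls the generalization of noisy iterative algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harutyunyan, Ver Steeg and Galstyan showed that information about single training examples cannot in general bound the second moment or the tails of the generalization gap. They suggested that specific algorithms might escape this obstruction. We prove that all algorithms that access their data through adaptively chosen bounded sums with Gaussian noise escape it, when information is measured on the trajectory. This covers stochastic gradient Langevin dynamics on every data distribution, without convexity. We obtain sample-wise expected squared, single-draw and PAC-Bayes bounds, the last two with logarithmic dependence on the failure probability. Their constants depend only on the total sensitivity of the sums. The underlying result is a reverse Han inequality: a random half of the training set carries at most a constant times the information carried by the examples separately.

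**Index Terms:** generalization bounds, individual-sample information, noisy iterative algorithms

## I. Introduction

Whether an overparameterized model generalizes depends on how it is trained and on what data [1]. PAC-Bayes bounds [2] and information-theoretic bounds [3] account for this by measuring how much the learner retains about its training set. Bu et al. [4] found that, for the expected generalization gap, it is enough to measure what is retained about one example at a time.

Harutyunyan et al. [5] showed that this *sample-wise* principle stops at the expectation. Their learner outputs a hypothesis that is independent of each individual example, yet its gap has constant magnitude with constant probability. Frey et al. [6] later proved an impossibility result for high-probability bounds based on blocks of examples. The learner of [5] is designed to store its information in interactions among examples, and that paper closes by suggesting that sample-wise bounds may exist for specific algorithms.

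We confirm this for noisy iterative algorithms, a principal application of sample-wise bounds. We show that their trajectories cannot store much information in interactions without revealing a comparable amount about individual examples.

### A. Learning setting

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. with law $P$ on a standard Borel space, and write $Z_U=(Z_i)_{i\in U}$. An algorithm produces $W$ from $S$. For a measurable loss $\ell(w,z)\in[0,1]$, the generalization gap is
$$g=R(W)-r_S(W),\qquad R(w)=\mathbb E_P\,\ell(w,Z),\qquad r_S(w)=\frac1n\sum_i\ell(w,Z_i).$$
Logarithms are natural, and $C$ denotes an absolute constant.

*a) Expected generalization gap bounds:* The bound of [4] gives
$$|\mathbb E g|^2\le \frac1{2n}\sum_i I(W;Z_i).\tag{1}$$
There are similar bounds in terms of $I(W;Z_U)/m$ for subsets $U$ of size $m$ [7], [8]. They weaken as $m$ grows, in general by an arbitrarily large factor.

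*b) Expected squared, single-draw and PAC-Bayes bounds:* These control $\mathbb E g^2$, the tails of $g$, and the tails of $\mathbb E[g\mid S]$, respectively. The example of [5] excludes general bounds of all three kinds that depend only on the dependence between $W$ and single examples. In particular, it contradicts the fixed-distribution concentration inequality stated in [9]. The positive results on $\mathbb Eg^2$ in [5] use pairs of examples or condition on an entire supersample.

*c) Noisy iterative algorithms:* Let $Y_0$ be a random seed independent of $S$. For $t=1,\dots,T$, the algorithm observes
$$Y_t=\sum_{i=1}^n\phi_{i,t}(Z_i;Y_0,\dots,Y_{t-1})+G_t,\tag{2}$$
where the $\phi_{i,t}$ are measurable real functions and the $G_t$ are fresh standard Gaussians. We let $W=(Y_0,\dots,Y_T)$ be the trajectory. The predictor on which the loss is evaluated may be any function of $W$.

For a trajectory $w$, let $\phi_i^w(z)=(\phi_{i,t}(z;y_{<t}))_{t\le T}\in\mathbb R^T$. For $\rho\ge1$, we call the algorithm *$\rho$-noisy* if
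$$\|\phi_i^w(z)-\phi_i^w(z')\|^2\le\rho\qquad\text{for all }w,i,z,z'.$$

For example, consider stochastic gradient Langevin dynamics with step sizes $\eta_k$, noise levels $\sigma_k$, batches $B_k$, and gradients bounded or clipped at norm $\Lambda$. The seed holds the initialization and the batches. The $Y_t$ are the coordinates of the parameter increments divided by $\sigma_k$. Any $\rho\geq1$ that bounds
$$4\Lambda^2\sum_{k:\,i\in B_k}\frac{\eta_k^2}{|B_k|^2\sigma_k^2}$$
for every $i$ and every possible batch schedule is admissible. Differentially private gradient methods with Gaussian noise also have the form (2).

The sample-wise analysis of Langevin dynamics in [4] proceeds by bounding this trajectory information $I(W;Z_i)$. Other analyses bound information or PAC-Bayes divergences from above by gradient statistics [7], [10]–[13]. Our problem also requires a *lower* bound on sample-wise information.

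*d) Sample-wise information and synergy:* Let $\alpha$ be a law of $Z_A$ whose marginals $\alpha_i$ have densities $f_i$ with respect to $P$. Define
$$\Delta(\alpha)=\sum_{i\in A}\mathbb E_P D_i,\qquad D_i=\frac{(f_i-1)^2}{f_i+1}.$$
For the law $\nu$ of one example, this is the triangular discrimination. It satisfies
$$2\,\mathrm{TV}(\nu,P)^2\le\Delta(\nu)\le4\,\mathrm{JS}(\nu,P)\le2\min\{\mathrm{KL}(\nu\|P),\mathrm{KL}(P\|\nu)\}.\tag{3}$$
The first inequality is Cauchy–Schwarz, and the second is in [14]. The third holds because $\mathrm{JS}(\nu,P)=\min_\beta\frac12[\mathrm{KL}(\nu\|\beta)+\mathrm{KL}(P\|\beta)]$.

We write $\Delta(w)=\Delta(P_{S|W=w})$. This depends only on single-example posteriors, and
$$\Delta(w)\le2\sum_i\mathrm{KL}(P_{Z_i|W=w}\|P),\qquad \mathbb E\Delta(W)\le2\sum_iI(W;Z_i).\tag{4}$$
In the example of [5], $\Delta(W)$ is identically zero.

The information stored in interactions is the *synergy*
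$$\mathrm{Syn}(U)=I(W;Z_U)-\sum_{i\in U}I(W;Z_i)=\mathbb E\,\mathrm{TC}(P_{Z_U|W}),$$
where $\mathrm{TC}(\alpha)=\mathrm{KL}(\alpha\|\otimes_i\alpha_i)$ is the total correlation.

### B. Our contributions

In Sec. III we bound the synergy of every $\rho$-noisy algorithm by its sample-wise information, and we prove sample-wise expected squared, single-draw and PAC-Bayes bounds. For bounded $\rho$, they have the rate of (1), with no further dependence on the dimension or the number of iterations. We know of no earlier bounds of these kinds for noisy iterative algorithms. In Sec. IV we derive a reverse Han inequality and treat other information measures. In Sec. V we show that neither the use of the trajectory nor the dependence on $\rho$ can be dropped.

## II. Two useful lemmas

Fix a trajectory $w$ and center the queries:
$$x_i(z)=\phi_i^w(z)-\mathbb E_P\phi_i^w,\qquad X_A=\sum_{i\in A}x_i(Z_i),\qquad \Sigma=\sum_{i=1}^n\mathbb E_P\,x_ix_i^\top .$$
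Then $\|x_i(z)\|^2\le\rho$. For $s\ge0$, let $\gamma_s$ be the density of $N(0,I+s\Sigma)$, and put
$$\|v\|_s^2=v^\top(I+s\Sigma)^{-1}v,\qquad L(s)=\log\det(I+s\Sigma).$$
The derivative $L'(s)=\sum_i\mathbb E_P\|x_i\|_s^2$ is nonincreasing, and $sL'(s)$ is nondecreasing. We repeatedly use the Gibbs variational inequality
$$\mathbb E_\alpha h-\mathrm{KL}(\alpha\|\beta)\le\log\mathbb E_\beta e^h,\tag{5}$$
which is an equality when $d\alpha\propto e^h\,d\beta$.

The first lemma is an anti-concentration inequality. Its proof starts from Esseen's characteristic-function method [15]. We will need the exact coefficient $1/2$ in front of $L$.

**Lemma 1.** *Let $K(B)$ be the supremum of $\mathbb E_M e^{-\|X_B-v\|^2/2}$ over $v\in\mathbb R^T$ and product laws $M=\otimes_{i\in B}M_i$ with $M_i\ge P/2$. If $B$ contains each index independently with probability $\varepsilon$, then*
$$\mathbb E_B[-\log K(B)]\ge\tfrac12L\Big(\frac{\varepsilon}{5\rho}\Big).$$

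*Proof.* Let $\omega\sim N(0,I)$, and let $\chi_i$ be the characteristic function of $x_i(Z)/\sqrt{2\rho}$ under $P$. Under $M_i$, the corresponding characteristic function has modulus at most $(1+|\chi_i|)/2$. Also,
$$e^{-\|v\|^2/2}\le e^{-\|v\|^2/(4\rho)}=\mathbb E e^{\mathrm i\langle\omega,v\rangle/\sqrt{2\rho}}.$$
Therefore
$$\mathbb E_BK(B)\le\mathbb E_\omega\prod_i\Big(1-\frac\varepsilon2(1-|\chi_i(\omega)|)\Big)\le\Psi(\varepsilon/2),$$
where $\Psi(t)=\mathbb E e^{-tH(\omega)}$ and $H=\frac12\sum_i(1-|\chi_i|^2)$. By Jensen's inequality, it suffices to show that $-\log\Psi(t)\ge\frac12L(2t/(5\rho))$.

We can write $H(\omega)=\int(1-\cos\langle a,\omega\rangle)\,\kappa(da)$. Here $\kappa$ is half the sum of the laws of $(x_i(Z)-x_i(Z'))/\sqrt{2\rho}$, with $Z,Z'$ independent draws from $P$. This measure is supported on $\|a\|^2\le1/2$, and $\int aa^\top d\kappa=\Sigma/(2\rho)$.

Fix $t>0$. Let $\mathbb E_t$ denote expectation under the density proportional to $e^{-V}$, where $V=\|\omega\|^2/2+tH$. Put $c_a=\mathbb E_t\cos\langle a,\omega\rangle$ and $\bar c_a=\max\{c_a,4/5\}$. Integration by parts gives
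$$\mathbb E_t\nabla V\nabla V^\top=\mathbb E_t\nabla^2V=I+t\int c_a\,aa^\top d\kappa\ \preceq\ N:=I+t\int\bar c_a\,aa^\top d\kappa .$$

For $a$ in the support of $\kappa$, set $\lambda=a^\top N^{-1}a\le1/2$ and $\theta=\langle a,\omega\rangle$. For a smooth periodic function $b$, another integration by parts gives
$$\lambda\,\mathbb E_tb'(\theta)=\mathbb E_t\big[b(\theta)\langle N^{-1}a,\nabla V\rangle\big]\le\tfrac12\mathbb E_tb(\theta)^2+\tfrac\lambda2 .$$
Take $b=(1+u/6)\sin\theta$, where $u=1-\cos\theta$. Direct expansion shows that
$$2b'-1=\cos\theta-\tfrac23u^2,\qquad b^2=2u-\tfrac13u^2-\tfrac5{18}u^3-\tfrac1{36}u^4\le2u-\tfrac13u^2 .$$
Since $\lambda\le1/2$, we obtain $2(1-c_a)\ge\lambda c_a$. If $c_a<4/5$, then also $2(1-c_a)>2/5\ge\lambda\bar c_a$. Thus $2(1-c_a)\ge\bar c_a\,a^\top N^{-1}a$ in all cases.

Integrating in $a$ and using $N\succeq I+\frac{2t}{5\rho}\Sigma$, we get
$$-\frac{d}{dt}\log\Psi(t)=\int(1-c_a)\,d\kappa\ \ge\ \frac1{2t}\operatorname{tr}(I-N^{-1})\ \ge\ \frac12\frac d{dt}L\Big(\frac{2t}{5\rho}\Big).$$
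Integration in $t$ completes the proof. ∎

The second lemma compares the sum $X_A$ with a Gaussian vector plus a Poisson sample. Call a law $\alpha$ of $Z_A$ *regular* if $\log(d\alpha/dP^A)$ is bounded, and define
$$F_A(\alpha,v)=\mathbb E_\alpha\log\gamma_0(v-X_A)-\mathrm{KL}(\alpha\|P^A).$$
Let $\Pi_i$ be independent Poisson point processes of intensity $\tau P$, and put
$$\Xi_A=\sum_{i\in A}\sum_{z\in\Pi_i}x_i(z),\qquad q_A^{s,\tau}(v)=\mathbb E\,\gamma_s(v-\Xi_A).$$

**Lemma 2.** *Let $s>0$, $0<\tau\le16$, $U\subseteq A\subseteq[n]$ and $v\in\mathbb R^T$. For every regular $\alpha$ and every bounded, centered random vector $\zeta$,*
$$\begin{aligned}
F_A(\alpha,v)&+\mathrm{TC}(\alpha_U)-\log K(A\setminus U)\\
\le{}&\ \mathbb E_\zeta\log q_A^{s,\tau}(v-\zeta)+\tfrac12L(s)+\tfrac12\mathbb E\|\zeta\|_s^2\\
&+\Big(\frac2s+\log\frac{16}\tau-\frac14\Big)\Delta(\alpha)+\frac12\sum_{i\in A}\mathbb E_P\big[(\tau+D_i)\|x_i\|_s^2\big].
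\end{aligned}$$

*Proof.* Let $m=\mathbb E_\alpha X_A$ and $M_i=(\alpha_i+P)/2$. Define $k(f)=f\log\frac{1+f}2-\frac{f-1}2$. Then
$$F_A(\alpha,v)=\log\gamma_0(v-m)-\tfrac12\mathbb E_\alpha\|X_A-m\|^2-\mathrm{KL}(\alpha\|M)-\sum_{i\in A}\mathbb E_Pk(f_i).$$
Split $\mathrm{KL}(\alpha\|M)$ by the chain rule. The part belonging to $Z_U$ is at least $\mathrm{TC}(\alpha_U)$. Applying (5) to the remaining coordinates, conditionally on $Z_U$, gives
$$F_A(\alpha,v)+\mathrm{TC}(\alpha_U)-\log K(A\setminus U)\le\log\gamma_0(v-m)-\sum_{i\in A}\mathbb E_Pk(f_i).\tag{6}$$

We next bound $q_A^{s,\tau}$ from below. Put $u_i=(f_i-1)/(f_i+1)$, so that
$$f_i-1=2u_i+D_i,\qquad u_i^2\le D_i.\tag{7}$$
Change the intensity of $\Pi_i$ to $(\tau+D_i)P$. The relative entropy of this change is
$$\mathbb E_P[(\tau+D_i)\log(1+D_i/\tau)-D_i]\le\mathbb E_P[D_i\log(1+D_i/\tau)].$$
Under the new intensities, $\Xi_A$ has covariance $\sum_{i\in A}\mathbb E_P[(\tau+D_i)x_ix_i^\top]$. Its mean is $m-m_0$, where $m_0=2\sum_{i\in A}\mathbb E_P[u_ix_i]$.

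Cauchy–Schwarz gives $\langle h,m_0\rangle^2\le4\Delta(\alpha)\,h^\top\Sigma h$ for every $h$. A second application gives
$$\langle h,v-m+m_0\rangle^2\le h^\top(I+s\Sigma)h\,\big(\|v-m\|^2+4\Delta(\alpha)/s\big).$$
Hence $\|v-m+m_0\|_s^2\le\|v-m\|^2+4\Delta(\alpha)/s$. By (5),
$$\begin{aligned}
\mathbb E_\zeta\log q_A^{s,\tau}(v-\zeta)\ge{}&\log\gamma_0(v-m)-\tfrac12L(s)-\tfrac12\mathbb E\|\zeta\|_s^2-\tfrac2s\Delta(\alpha)\\
&-\sum_{i\in A}\mathbb E_P\Big[\tfrac12(\tau+D_i)\|x_i\|_s^2+D_i\log(1+D_i/\tau)\Big].
\end{aligned}\tag{8}$$

We have $\log(1+D/\tau)\le\log(16/\tau)+\log(1+D/16)$. The lemma therefore follows from (6), (8) and the scalar inequality
$$k(f)\ge D\big[\tfrac14+\log(1+D/16)\big],\qquad D=\frac{(f-1)^2}{f+1}.$$
To verify it, write $k(f)=D/2+f\big(\log\frac{1+f}2-\frac{f-1}{f+1}\big)$. The last term is nonnegative because $\log y\ge1-1/y$, which settles the case $D\le4$. If $D>4$, then $f\ge1+D$, so that term is at least $D(\log(1+D/2)-1)$. This suffices, because $(1+D/2)/(1+D/16)\ge12/5>e^{3/4}$. ∎

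## III. Sample-wise bounds for noisy algorithms

**Theorem III.1.** *Let $W$ be the trajectory of a $\rho$-noisy algorithm. For every data distribution, every loss with values in $[0,1]$, and every $\delta\in(0,1)$, the following hold.*

*(a) If $U$ is uniform among all subsets of $[n]$, then*
$$\mathbb E_U\mathrm{Syn}(U)\le48\rho\,\mathbb E\Delta(W),\qquad \mathrm{Syn}([n])\le C\rho\log(2n)\,\mathbb E\Delta(W).$$

*(b) The expected squared gap satisfies*
$$\mathbb Eg^2\le\frac{200\rho\,\mathbb E\Delta(W)+2}n\le\frac{400\rho}n\sum_iI(W;Z_i)+\frac2n .$$

*(c) With probability at least $1-\delta$ over $(S,W)$,*
$$g^2\le\frac{C\rho}n\Big(\rho\,\Delta(W)+\log\frac2\delta\Big).$$

*(d) With probability at least $1-\delta$ over $S$,*
$$\big(\mathbb E[g\mid S]\big)^2\le\mathbb E[g^2\mid S]\le\frac{C\rho}n\Big(\rho\,\mathbb E[\Delta(W)\mid S]+\log\frac2\delta\Big).$$

All information is measured under the actual data distribution, and nothing is assumed about its size under other distributions. Parts (b)–(d) are the three kinds of bounds that [5] excludes for general learners.

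The idea is to run the algorithm on artificial data that fluctuate less than a real sample. If the single-example posteriors are close to $P$, the observed trajectory is well explained by data near the population mean. The artificial data then make that trajectory more likely, by a factor exponential in the posterior total correlation of a random half of the sample. Both likelihoods integrate to one, so this factor cannot typically be large.

Comparing a sum with a less variable one is in the spirit of the lazy-walk argument of Kahn, Komlós and Szemerédi [16]. Gaussian mixtures for adaptive linear observations are standard [17], and log-determinant corrections to product approximations appear in [18]. The swapping step used for (c) and (d) adapts the construction of Steinke and Zakynthinou [19].

*Proof of Theorem III.1.* For a trajectory $w$, put $\bar y=(y_1,\dots,y_T)-\sum_i\mathbb E_P\phi_i^w$. Take densities with respect to the law of the seed times Lebesgue measure. The density of $W$ and the posterior $\mu=P_{S|W=w}$ are given by
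$$p(w)=\mathbb E_{P^n}\gamma_0(\bar y-X_{[n]}),\qquad \frac{d\mu}{dP^n}=\frac{\gamma_0(\bar y-X_{[n]})}{p(w)}.$$
Thus $\mu$ is regular, and every regular $\alpha$ satisfies
$$F_{[n]}(\alpha,\bar y)=\log p(w)-\mathrm{KL}(\alpha\|\mu).\tag{9}$$

For any fixed finite list of indices $i_j$ and points $z_j$, the function
$$w\mapsto\gamma_s\Big(\bar y-\sum_jx_{i_j}(z_j)\Big)\tag{10}$$
is a probability density, even though $\Sigma$ and the $x_i$ depend on $w$. Indeed, the $t$-th coordinate of its mean and the leading $t\times t$ block of its covariance depend only on $y_0,\dots,y_{t-1}$. It therefore factors into one-dimensional Gaussian densities in $y_t$ whose parameters depend only on earlier coordinates. Integrating in the order $y_T,\dots,y_1$ gives one.

Consequently, every mixture $q$ of the functions (10) satisfies
$$\mathbb E\frac{q(W)}{p(W)}=1,\qquad \mathbb E\log\frac{q(W)}{p(W)}\le0.\tag{11}$$
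Taking $q=\gamma_0(\bar y)$ shows that $I(W;S)\le n^2\rho/2$, so the information terms are finite.

Throughout the proof, let
$$s_0=\frac1{20\rho},\qquad d=d(w)=s_0L'(s_0)=\operatorname{tr}\big[\Sigma(20\rho I+\Sigma)^{-1}\big].$$

**(a).** Let $q^-(w)=q_{[n]}^{s_0,s_0/4}(\bar y)$. Apply Lemma 2 with $A=[n]$, $\alpha=\mu$, $v=\bar y$, $\zeta=0$, $s=s_0$ and $\tau=s_0/4$. Its last term is at most $d/8+\rho\Delta(w)/2$, and
$$40\rho+\log(1280\rho)-\tfrac14+\tfrac\rho2\le48\rho .$$
Using (9), we obtain, for every $U$,
$$\mathrm{TC}(\mu_U)-\log K(U^c)\le\log\frac{q^-(w)}{p(w)}+\frac12L(s_0)+\frac d8+48\rho\Delta(w).\tag{12}$$

For uniform $U$, Lemma 1 gives $\mathbb E_U[-\log K(U^c)]\ge\frac12L(2s_0)$. Moreover, $L(2s_0)-L(s_0)\ge d\log2$. Since $\frac12\log2-\frac18>\frac15$,
$$\mathbb E_U\mathrm{TC}(\mu_U)+\frac{d(w)}5\le48\rho\Delta(w)+\log\frac{q^-(w)}{p(w)}.\tag{13}$$
Taking expectations and using (11) proves the first claim. It also gives
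$$\mathbb E\,d(W)\le240\rho\,\mathbb E\Delta(W).\tag{14}$$

For the second claim, every eigenvalue $t$ of $s_0\Sigma$ is at most $n$ and satisfies $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$. Hence $L(s_0)\le d\,(1+\log(1+n))$. Now use (12) with $U=[n]$ and $K(\emptyset)=1$, followed by (11) and (14).

**(b).** Fix $w$. By (3) and Cauchy–Schwarz, every regular law $\alpha$ of $S$ satisfies
$$(\mathbb E_\alpha g)^2\le\frac{\Delta(\alpha)}{2n}.\tag{15}$$
Let $V_U=\sum_{i\in U}(\mathbb E_{\mu_i}\ell(w,\cdot)-\ell(w,Z_i))$. Under $\otimes_i\mu_i$, Hoeffding's lemma gives $\mathbb Ee^{\lambda V_U}\le e^{n\lambda^2/8}$. Averaging over $\lambda\sim N(0,2/n)$ gives $\mathbb Ee^{V_U^2/n}\le\sqrt2$. By (5),
$$\mathbb E_\mu V_U^2\le n\big(\mathrm{TC}(\mu_U)+\tfrac12\log2\big).$$
Since $\mathbb E_UV_U=\frac n2(g-\mathbb E_\mu g)$, Jensen's inequality and (15) imply
$$\mathbb E_\mu g^2\le\frac{\Delta(w)}{2n}+\frac{4\,\mathbb E_U\mathrm{TC}(\mu_U)+2\log2}n .$$
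Average over $W$, and apply (a) and (4).

**(c) and (d).** We now use artificial data that fluctuate more than a real sample. Let $A$ contain each index independently with probability $\varepsilon=1/(6\rho)$, and let $B=A^c$. Let $X'_B$ be the sum $X_B$ evaluated on a second sample $Z'_B$. Define
$$q_A^+(w)=\mathbb E_{P^B\otimes P^B}\,q_A^{8,16}(\bar y-X_B-X'_B),\qquad q^+=\mathbb E_Aq_A^+.$$
This is again a mixture of the densities (10). We claim that every regular law $\alpha$ of $S$ satisfies
$$\frac{\Delta(\alpha)}8\le\mathrm{KL}(\alpha\|\mu)+125\rho\,d(w)+\log\frac{q^+(w)}{p(w)}.\tag{16}$$

Fix $A$. Draw $Z_B\sim\alpha_B$ and, independently, $Z'_B\sim P^B$. Swap each pair $(Z_i,Z_i')$ according to an independent fair coin $J_i$, and call the resulting array $\tilde Z$. Given the coins, its divergence from $P^B\otimes P^B$ is $\mathrm{KL}(\alpha_B\|P^B)$. Therefore
$$\mathrm{KL}(P_{\tilde Z}\|P^B\otimes P^B)=\mathrm{KL}(\alpha_B\|P^B)-I(J;\tilde Z).$$
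The first entry of pair $i$ has information $\mathrm{JS}(\alpha_i,P)$ about $J_i$. Since the coins are independent, (3) gives $I(J;\tilde Z)\ge\frac14\sum_{i\in B}\Delta(\alpha_i)$. Swapping leaves $X_B+X_B'$ unchanged, so (5) yields
$$\log q_A^+\ge\mathbb E_{\alpha_B\otimes P^B}\log q_A^{8,16}(\bar y-X_B-X'_B)-\mathrm{KL}(\alpha_B\|P^B)+\frac14\sum_{i\in B}\Delta(\alpha_i).\tag{17}$$

Conditionally on $Z_B$, apply Lemma 2 to the law $\alpha_{A|Z_B}$, with
$$U=\emptyset,\qquad v=\bar y-X_B,\qquad\zeta=X'_B,\qquad s=8,\qquad\tau=16.$$
The coefficient of $\Delta$ in the lemma is then zero, and $\mathbb E\|\zeta\|_8^2\le L'(8)$.

In the last term of the lemma, bound each conditional $D_i$ by one plus the conditional marginal density. Averaging over $Z_B$ turns that density into $f_i=d\alpha_i/dP$. By (7), $f_i\le3+D_i$, where $D_i$ now refers to $\alpha_i$. The averaged last term is thus at most
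$$\frac12\sum_{i\in A}\big(20\,\mathbb E_P\|x_i\|_8^2+\rho\Delta(\alpha_i)\big).$$
By the chain rule,
$$\mathbb E_{\alpha_B}F_A(\alpha_{A|Z_B},\bar y-X_B)-\mathrm{KL}(\alpha_B\|P^B)=F_{[n]}(\alpha,\bar y).$$

Substitute these facts and (9) into (17). Averaging over $A$, with Lemma 1 and Jensen's inequality, gives
$$\begin{aligned}
\Big(\frac{1-\varepsilon}4-\frac{\varepsilon\rho}2\Big)\Delta(\alpha)\le{}&\mathrm{KL}(\alpha\|\mu)+\log\frac{q^+}p\\
&+\frac12\Big[L(8)-L\Big(\frac1{30\rho^2}\Big)\Big]+\Big(\frac12+10\varepsilon\Big)L'(8).
\end{aligned}$$
The coefficient on the left is at least $1/8$. The monotonicity properties of $L$ give
$$L'(8)\le20\rho d,\qquad L(8)-L(s_0)\le160\rho d,\qquad L(s_0)-L\Big(\frac1{30\rho^2}\Big)\le d\log\frac{3\rho}2 .$$
So the terms involving $L$ total at most $(90\rho+\frac12\log\frac{3\rho}2+\frac{100}3)d\le125\rho d$. This proves (16).

For $\lambda\in\mathbb R$, take $d\alpha\propto e^{\lambda ng}d\mu$, which is regular. By (15), $\lambda n\mathbb E_\alpha g\le n\lambda^2+\Delta(\alpha)/8$. The equality case of (5), together with (16), gives
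$$\log\mathbb E_\mu e^{\lambda ng}\le n\lambda^2+125\rho\,d(w)+\log\frac{q^+(w)}{p(w)}.$$
By (11), $\mathbb E\exp(\lambda ng-n\lambda^2-125\rho\,d(W))\le1$. Averaging over $\lambda\sim N(0,1/(2n))$ yields
$$\mathbb E\exp\big(ng^2/8-125\rho\,d(W)\big)\le\sqrt2 .$$
On the other hand, (13) and (11) give
$$\mathbb E\exp\big(d(W)/5-48\rho\Delta(W)\big)\le1 .$$

Combine these two inequalities by Hölder's inequality, with weights $1/(1+625\rho)$ and $625\rho/(1+625\rho)$. The terms containing $d$ cancel, and we obtain
$$\mathbb E\exp\Big(\frac{ng^2}{5008\rho}-48\rho\Delta(W)\Big)\le\sqrt2 .\tag{18}$$
Markov's inequality proves (c). For (d), first move the conditional expectation given $S$ inside the exponential by Jensen's inequality, and then apply Markov's inequality over $S$. ∎

**Remark 1.** The factor $\rho$ in the first inequality of (a) has the optimal order. Take an integer $\rho$, let $P$ be uniform on $\{0,1\}^\rho$, and observe $Z_1+Z_2$ with standard Gaussian noise. Then $\Delta(W)\le4$. Each coordinate contributes the same positive constant to $\mathrm{Syn}(U)$ whenever $U\supseteq\{1,2\}$.

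The logarithm in the second inequality is also needed. Observe the noisy sum of $n$ fair bits. Its density is at most $n^{-1/2}$, so $I(W;S)\ge\frac12\log\frac n{2\pi e}$. Even the noiseless sum has $\chi^2$-information $1/n$ with each bit, so $\sum_iI(W;Z_i)\le1$.

## IV. Implications for other bounds

Let $a_m$ be the average of $I(W;Z_U)$ over subsets of size $m$. For every algorithm, $a_m/m$ is nondecreasing, because the increments $I(W;Z_j\mid Z_U)=I(W,Z_U;Z_j)$, $j\notin U$, grow with $U$. This form of Han's inequality [20] underlies the ordering of the random-subset bounds [7], [8]. For noisy algorithms it can be reversed.

**Corollary 1.** *The trajectory of a $\rho$-noisy algorithm satisfies*
$$a_1\le\frac{a_m}m\le400\rho\,a_1\qquad(1\le m\le n/2),$$
*and*
$$\sum_iI(W;Z_i)\le I(W;S)\le C\rho\log(2n)\sum_iI(W;Z_i).$$

*Proof.* A uniform subset has size at least $n/2$ with probability at least $1/2$. Hence $\mathbb E_UI(W;Z_U)\ge\frac n4\cdot\frac{a_m}m$ for $m\le n/2$. By Theorem III.1(a) and (4), the left side is at most $(\frac12+96\rho)na_1$. The second statement follows from the bound on $\mathrm{Syn}([n])$ and (4). ∎

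Thus, for bounded $\rho$, the sum of sample-wise informations of a trajectory is smaller than its full information by at most a logarithmic factor.

The impossibility result of [5] extends to other information measures, and so does Theorem III.1. By (3), $\mathbb E\Delta(W)$ is at most four times the sum of the sample-wise Jensen–Shannon informations [21]. It is also at most twice the sum of the sample-wise lautum informations, and twice the sum of the sample-wise total variation informations. The corresponding pointwise inequalities can be substituted into (c) and (d).

In the random-subsampling setting [19], a fair bit $J_i$ selects the $i$-th training example from a pair $\tilde Z_i=(\tilde Z_{i,0},\tilde Z_{i,1})$. We have
$$\mathrm{JS}(P_{W,Z_i},P_W\otimes P)=I(J_i;W,\tilde Z_{i,0})\le I(W;J_i\mid\tilde Z_i).$$
The individually conditioned information of [22], [23] therefore bounds the squared gap:
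$$\mathbb Eg^2\le\frac{800\rho}n\sum_iI(W;J_i\mid\tilde Z_i)+\frac2n .$$
A general bound of this form is also excluded in [5].

Finally, the proof identifies what sample-wise information measures. Combining (14) with (16) at $\alpha=\mu$ gives
$$\frac{\mathbb E\,d(W)}{240\rho}\le\mathbb E\Delta(W)\le1000\rho\,\mathbb E\,d(W).$$
Here $d(W)$ is an effective dimension. It is a soft count of the directions in which the sampling variance of the chosen queries exceeds $20\rho$ times the noise variance.

## V. The case of hidden iterates or vanishing noise

The next two constructions show that the obstruction of [5] returns if either restriction in Theorem III.1 is removed.

**Theorem V.1.** *For every $n\ge2$, there are finite data spaces and $[0,1]$-valued losses for which the following hold.*

*(a) A $1$-noisy algorithm has a final predictor $V$ with $I(V;Z_i)=0$ for all $i$, while $\mathbb Eg^2\ge1/60$.*

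*(b) For some finite $\rho$, a $\rho$-noisy algorithm with $T=1$ has $\sum_iI(W;Z_i)\le2$, while $\mathbb Eg^2\ge1/9$.*

*Proof.* **(a).** Let $Z_i=(j_i,b_i)$ be uniform on $[n^2]\times\{\pm1\}$, and let the seed be a uniform sign $\sigma$. With $G$ a standard Gaussian vector, set
$$Y=\frac\sigma2\sum_ib_ie_{j_i}+G,\qquad V=\operatorname{sign}(Y),\qquad\ell(V,(j,b))=\mathbf 1\{V_j\ne b\}.$$
Given any one example, the signs $\sigma b_1,\dots,\sigma b_n$ are i.i.d. uniform and independent of the positions. Hence $V$ is uniform on the cube given that example.

The population risk is $1/2$. The positions are distinct with probability at least $1/2$. Given this event and $\sigma$, the expected empirical risk is $\Phi(-\sigma/2)$, where $\Phi$ is the standard normal distribution function. Thus $\mathbb Eg^2\ge\frac12(\Phi(1/2)-1/2)^2>1/60$.

**(b).** We let an integer $r$ tend to infinity with $n$ fixed. Let $Z_i=(\xi_i,\eta_i)$ be uniform on $\{0,\dots,r-1\}\times[r]$. Put $Q=r^{n-1}$ and
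$$B=\sum_{i=2}^nr^{i-2}(\xi_i-\xi_1),\qquad N=B+Q(\eta_1+\eta_2),\qquad W=rN+G .$$
This has the form (2). Rounding $W/r$ recovers $N$ with probability $1-o(1)$. Write $N=M+QN'$, where
$$M=B\bmod Q,\qquad N'=\eta_1+\eta_2+\lfloor B/Q\rfloor\in[2r].$$

The residue $M$ is uniform and independent of $\xi_1$. Let $M_2,\dots,M_n$ be its base-$r$ digits, starting from the least significant. Adding $\xi_1$ to every digit shows that
$$\xi_i\equiv M_i+\xi_1+c_i\pmod r,\tag{19}$$
where, for fixed $M$, the carry $c_i\in\{0,1\}$ is nondecreasing in $\xi_1$. The map $\xi_1\mapsto\xi_i$ therefore identifies at most one pair of values. Hence $I(M;Z_i)\le(2\log2)/r$ for every $i$.

Next,
$$I(N';Z_i\mid M)\le H(N')-H(N'\mid\xi_1,\dots,\xi_n,\eta_i).$$
For $i\le2$, this is at most $\log(2r)-\log r=\log2$. For $i>2$, it equals $I(N';\lfloor B/Q\rfloor)$. That quantity is $o(1)$, because $\lfloor B/Q\rfloor\in\{-1,0\}$ and a unit shift changes the law of $\eta_1+\eta_2$ by at most $1/r$ in total variation. By data processing, $\sum_iI(W;Z_i)\le2\log2+o(1)$.

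Let $h=\lfloor r^{1/n}\rfloor$. Dirichlet's simultaneous approximation theorem provides an integer $k=k(M)\in[1,h^{n-1}]$ such that every $kM_i/r$ is within $1/h$ of an integer. By (19), every $k(\xi_i-\xi_1)/r$ is then within $2/h$ of an integer. Compute $k$ from the rounded observation, and use the loss
$$\ell(w,(\xi,\eta))=\tfrac12\big(1+\cos(2\pi k\xi/r)\big).$$
Its population risk is $1/2$. When rounding succeeds, $g=-\frac12\cos(2\pi k(M)\xi_1/r)+o(1)$. Since $k(M)$ is independent of $\xi_1$ and $0<2k(M)<r$ for large $r$, we have $\mathbb Eg^2\to1/8$. ∎

**Remark 2.** In (a), the information $I(V;J_i\mid\tilde Z_i)$ also vanishes. So Theorem III.1 does not extend to information measured only on the two losses of a single pair.

## VI. Conclusion

For trajectories of noisy iterative algorithms with bounded sensitivity, information about single examples controls information about large subsets, the second moment of the generalization gap, and its tails. The bounds depend on the data distribution, and their constants have not been optimized, so they are not yet numerical certificates. The linear dependence on $\rho$ is optimal for the synergy of a random half of the sample. For the generalization bounds, we have shown only that some dependence on $\rho$ is necessary. It remains open whether a similar reverse Han inequality holds for a single draw from a Gibbs posterior.
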